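# Randomized Local Curvature Descent: Squeezing $d$ Oracle Calls Down to $d^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Local curvature descent exploits a matrix $C(x)$ that defines a global quadratic minorant of a convex objective. We study how many oracle calls such a matrix can save when the geometry of the problem is unknown. Suppose that a multiple of $C$ also bounds the objective from above on a fixed fraction of every chord of a sublevel set. We give a randomized method that converges linearly and needs $\tilde O(d^{1/3})$ calls per halving of the error in dimension $d$. Euclidean conditioning enters only through a logarithm. We prove that the exponent $1/3$ is optimal, and that every deterministic method needs $\Omega(d)$ calls. In particular, this determines the dimension dependence of quasi-self-concordant minimization in an unknown norm. The method also gives $\tilde O(d^{3/7})$ dependence for convex functions whose Hessian is Lipschitz in an unknown norm. The main tool is a short random walk that rounds a sublevel set with polylogarithmically many calls.

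## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and differentiable, with a minimizer $x_\star$ and optimal value $f_\star$. An oracle call at $y$ returns $f(y)$, $\nabla f(y)$ and a positive semidefinite matrix $C(y)$. Following Richtárik, Giancola, Lubczyk and Yadav [1], we call $C$ a *local curvature* if
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_{C(y)}^2. \tag{1}$$
We ask whether this information can make a method polynomially faster than all gradient methods, with no help in choosing coordinates.

### 1.1 First-order methods

**Cutting planes.** With $\tilde O(d)$ gradients one can minimize a convex function to high accuracy, paying only logarithmically for bad conditioning [2]. At inverse-polynomial accuracy this is essentially optimal, even for quadratics and randomized methods [3].

**Local curvature descent.** Three methods based on (1) are proposed in [1]. LCD1 and LCD2 converge at the rate $L_C\|x_0-x_\star\|_2^2/k$, provided that $C(y)+L_CI$ gives a global upper model. This guarantee is tied to Euclidean coordinates. The variable-metric method LCD3 is affine invariant, but its convergence is left open in [1], as is the broader question of what local curvature can achieve.

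### 1.2 Second-order methods

**Known norm.** Newton-type methods converge linearly on quasi-self-concordant functions [4, 5]. Given a suitable Euclidean norm, they can be accelerated [6, 7], as can methods for Lipschitz Hessians [8]. Box-constrained and contracting methods [9, 10] handle other geometries by solving subproblems over an explicitly given convex body.

**Known data matrix.** For sums of $n$ scalar quasi-self-concordant losses, $\tilde O(n^{1/3})$ linear solves suffice [11]. Lewis weights replace $n$ by $d$. This was done for $\ell_p$ and $\ell_\infty$ regression by Jambulapati, Liu and Sidford [12], for quasi-self-concordant losses by Ene, Nguyen and Vladu [13], and for block norms by Manoj and Patel [14]. These are the closest upper bounds to ours. They compute a metric from the individual rows of the data matrix, whereas our objectives need not have rows.

**Lower bounds.** Our hard instances build on the chains of [15] and the random rotations of [16]. Dorn [17, Proposition 3.1] uses a closely related chain with a cutoff for high-order smooth functions in Euclidean space.

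### 1.3 Notation

Write $F=f-f_\star$, $\|h\|_B^2=\langle Bh,h\rangle$, and
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
The Euclidean norm is $|\cdot|$ and the Löwner order is $\preceq$. We set $s^\infty=0$ for $0\le s\le1$. Tildes hide logarithmic factors. The mapping $C$ is measurable, and arithmetic is exact.

## 2 Summary of Contributions

Our method rests on the following observation.

> A random walk with step covariance proportional to $(H+C(x))^{-1}$ stays in a sublevel set for a long time. Since that set is bounded, the steps must be short. So the curvature matrices met along the walk improve a poor metric $H$ in all directions at once.

The method receives a point $x_0$ and a bound $\Delta\ge F(x_0)$, with $\Delta>0$. Let $\mathcal S=\{x:F(x)\le400\Delta\}$. As for cutting planes, we are given $R$ and $\chi$ such that $\mathcal S$ has Euclidean diameter at most $R$ and contains some ball of diameter $R/\chi$.

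**Assumption 2.1 (Locally tight curvature).** There are known $\kappa\ge2$ and $r\in(2,\infty]$ such that, for all $x,y\in\mathcal S$, inequality (1) holds and
$$D\big(y+t(x-y),y\big)\le \kappa t^2\|x-y\|_{C(y)}^2+(\kappa|t|)^r D(x,y)\qquad\text{for } |t|\le 1/\kappa . \tag{2}$$

This assumption is affine invariant. For $r=\infty$ the last term is absent. Inequality (2) replaces the Euclidean upper model of [1]. Some replacement is necessary, because that model allows $C\equiv0$ on quadratics.

### 2.1 A new algorithm

Randomized Local Curvature Descent (RLCD) alternates between learning a metric by a random walk and taking accelerated steps in that metric. It does not need $f_\star$. Apart from initialization, it is affine invariant.

### 2.2 Theory

For $r=\infty$, polylogarithmic $\kappa$, and polynomial $\chi$ and $\Delta/\varepsilon$, the worst-case number of calls needed to reach $F\le\varepsilon$ is as follows.

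| Information | Deterministic | Randomized |
|---|---|---|
| $f,\nabla f$ (known [2, 3]) | $\tilde\Theta(d)$ | $\tilde\Theta(d)$ |
| $f,\nabla f,C$ (this paper) | $\tilde\Theta(d)$ | $\tilde\Theta(d^{1/3})$ |

Thus curvature and randomness together give a cubic saving, and neither gives a polynomial saving alone. For finite $r$, our upper bound has exponent $r/(3r-2)<1/2$. To our knowledge, no bound sublinear in $d$ was known for these classes.

## 3 Randomized Local Curvature Descent

### 3.1 A single curvature matrix is not a safe metric

LCD3 uses the current matrix $C(x)$ as its metric:
$$x^+=x-\Big(1-\sqrt{1-2F(x)/\|\nabla f(x)\|^2_{C(x)^{-1}}}\Big)C(x)^{-1}\nabla f(x).$$
This iteration can diverge. Take $f(x)=\frac12|x|^2$ on $\mathbb R^2$ and $C(0)=I$. For $x\neq0$, in the positively oriented orthonormal basis starting with $x/|x|$, let
$$C(x)^{-1}=\begin{pmatrix}4/3&2\\2&13\end{pmatrix}.$$
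Then $\frac3{40}I\preceq C\preceq I$. So the assumption of [1] holds with $L_C=1$, and ours holds with $\kappa=7$, $r=\infty$. In this basis $x^+=|x|\,(1/3,-1)$, so $f(x^+)=\frac{10}9f(x)$ at every step. RLCD averages curvature matrices instead.

### 3.2 The method

Let $\theta=r/(3r-2)$, with $\theta=1/3$ for $r=\infty$, and let $a=\min\{r-2,1\}$. For accuracy $\varepsilon\le\Delta/2$ and failure probability $\delta\le1/2$, put
$$\beta=8\kappa^3,\quad A=10^5\kappa\beta^4,\quad T=\lceil A(10^3A)^{2/a}\rceil,\quad \rho_\star=\sqrt{200A\kappa d},$$
$$J=\lceil\log_2(\Delta/\varepsilon)\rceil,\quad N=J+\lceil\log_2\chi\rceil,\quad m=\lceil8\cdot10^4\log(dN/\delta)\rceil .$$

Start from $x=x_0$ and $H=(\beta/R)^2I$. In epoch $j=0,\dots,J-1$, divide the original $f$ and $C$ by $100\Delta2^{-j}$ and proceed as follows.

1. If $j=0$, set $H\leftarrow\mathrm{Refine}(x,H,2^i\rho_\star)$ for $i=\lceil\log_2\chi\rceil,\dots,1$. Otherwise set $H\leftarrow\mathrm{Refine}(x,H,2\rho_\star)$.
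2. Set $x\leftarrow\mathrm{Descend}(x,H)$.

### 3.3 Learning the metric

**Refine$(x,H,\rho)$.** Independently for $i=1,\dots,m$, draw $t_i$ uniformly from $\{0,\dots,T-1\}$ and run $t_i$ steps of
$$X_0=x,\qquad X_{t+1}=X_t+\xi_t,\qquad \xi_t\sim\mathcal N\Big(0,\ \frac{A}{T\rho^2}\big(H+C(X_t)\big)^{-1}\Big).$$
Let $C_i=C(X_{t_i})$ if $f(X_{t_i})\le f(x)+\frac12$, and $C_i=0$ otherwise. Return
$$H^+=\frac12\Big(H+\frac1m\sum_{i=1}^m C_i\Big).$$

The steps resemble those of the Dikin walk [18] and the Lovett–Meka walk [19]. Our analysis needs no mixing, and $T$ does not depend on $d$.

### 3.4 Descending in the learned metric

**Descend$(x,H)$.** Work in coordinates where $H=I$. Put
$$\gamma=\tfrac1{200},\qquad k=\lceil(400\beta\rho_\star)^{2\theta}\rceil,\qquad b=\beta k^{-3/2},\qquad \lambda=\gamma/(kb^2).$$
Set $z=x$, repeat the following $3k+1$ times, and return $x$.

1. Set $y=x+(z-x)/k$.
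2. If $f(y)>f(x)+\frac12$, find by bisection $u\in[x,y]$ with $\frac14\le f(u)-f(x)\le\frac12$. Otherwise start at $u=y$ and take $\lceil4\kappa\log(8k/\gamma)\rceil$ steps
$$u\leftarrow\operatorname*{arg\,min}_{|v-y|\le b}\ \langle\nabla f(u)+\lambda(u-y),v-u\rangle+\kappa\|v-u\|^2_{C(u)+\frac\lambda2I}. \tag{3}$$
3. Let $g=\nabla f(u)$. If $g=0$, return $u$. If $f(u)\le f(x)-\gamma/(2k)$, set $x\leftarrow u$. Otherwise set $z\leftarrow z-kb\,g/|g|$.

Step (3) is a trust-region form of LCD1. The outer loop is a variant of Monteiro–Svaiter and ball acceleration [8, 6]. It is arranged so that (3) is used only inside a sublevel set.

## 4 Convergence Rates

**Theorem 4.1 (Convergence of RLCD).** Under Assumption 2.1, with probability at least $1-\delta$, RLCD returns $x$ with $F(x)\le\varepsilon$ after at most
$$O\big(\kappa^{11}d^{\theta}\log(\kappa d)\,J\big)+\kappa^{O(1/a)}N\log(dN/\delta) \tag{4}$$
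oracle calls. All hidden constants are absolute.

The second term of (4) is the entire cost of learning the geometry. Already in the first epoch it buys an ellipsoid $E$ with
$$E\subseteq K-K\subseteq O(\kappa^7\sqrt d)\,E,\qquad K=\{F\le100\Delta\}.$$
Up to the factor in $\kappa$, this is the guarantee of John's theorem.

The same method applies under classical second-order smoothness, where (1) may fail.

**Theorem 4.2 (Hölder Hessian in an unknown norm).** Let $f$ be convex and twice continuously differentiable, and let $2<r\le3$. Suppose that in some norm $\|\cdot\|_\circ$, unknown to the method, $\mathcal S$ has diameter at most $R_\circ$ and
$$\big|\langle(\nabla^2f(x)-\nabla^2f(y))h,h\rangle\big|\le L\|x-y\|_\circ^{r-2}\|h\|_\circ^2\qquad(x,y\in\mathcal S,\ h\in\mathbb R^d).$$
Then the conclusion of Theorem 4.1 holds with $C=\nabla^2f$ and $\kappa=2+LR_\circ^r/\varepsilon$.

**Theorem 4.3 (Lower bounds).** There is $c>0$ such that the following holds for all large $d$. Consider the problems satisfying Assumption 2.1 with $r=\infty$, $\kappa=O(\log^3d)$ and $\chi=O(d^{3/2})$, and let $\varepsilon=\Delta/50$.

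1. Every randomized method making at most $c(d/\log d)^{1/3}$ calls fails on some such problem with probability at least $1/2$.
2. Every deterministic method making at most $cd$ calls fails on some such problem.

This holds even if the method knows $f_\star$ and receives exact Hessians. The hard functions are quasi-self-concordant with $MR_\circ=O(\log^3d)$, in the notation of Example 6.1. They also satisfy the hypothesis of Theorem 4.2 with $r=3$ and polylogarithmic $\kappa$.

Part 2 covers the three methods of [1] and all deterministic Newton-type methods. Appendices A–C prove the upper bounds, and Appendix D proves the lower bounds.

## 5 Local Curvature Calculus

**Lemma 5.1.** Suppose that $f_1,f_2$ satisfy (1) and (2) on a common set, with data $(C_i,\kappa_i,r_i)$. Then $f_1+f_2$ satisfies them there with data $(C_1+C_2,\max_i\kappa_i,\min_ir_i)$. Positive scaling and affine precomposition preserve $\kappa$ and $r$.

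*Proof.* Both inequalities are linear in $(f,C)$ and concern restrictions to lines. Inequality (2) becomes weaker when $\kappa$ increases or $r$ decreases. ∎

## 6 Examples of Functions Satisfying Assumption 2.1

**Example 6.1 (Quasi-self-concordance in any norm).** Suppose that
$$|\nabla^3f(x)[h,h,v]|\le M\|v\|_\circ\|h\|^2_{\nabla^2f(x)}$$
for a seminorm in which $\mathcal S$ has diameter at most $R_\circ$. Then Assumption 2.1 holds with $r=\infty$, $\kappa=2+MR_\circ$ and $C=\frac2\kappa\nabla^2f$.

Logistic regression has $M=1$ for the seminorm $\max_i|\langle a_i,v\rangle|$. Another case is the maximum-likelihood objective
$$f(x)=\log\int e^{\langle x,\omega\rangle}\,d\pi(\omega)-\langle\bar\omega,x\rangle$$
of an exponential family with bounded support. Its second and third derivatives are central moments, so $M=1$ when $\|v\|_\circ$ is the width of the support in direction $v$. RLCD therefore needs $\mathrm{poly}(\kappa)\,\tilde O(d^{1/3})$ evaluations of the partition function, mean and covariance, even if the support is infinite and unknown.

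**Example 6.2 (Powers).** For $p>2$, the function $\|x\|_p^p$ satisfies (1) and (2) everywhere, with $r=p$, $\kappa=8p$ and the curvature $C=\nabla^2f/(p-1)$ of [1].

By Lemma 5.1, these examples also cover the $L_3$-regularized logistic regression tested in [1]. Both are verified in Appendix E.

## 7 Conclusion

Locally tight curvature reduces the oracle complexity of convex minimization from $d$ to $d^{1/3}$, and randomization is necessary for this reduction. The exponent is sharp for $r=\infty$. For fixed finite $r$, a gap remains between $1/3$ and $r/(3r-2)$, and the case $r=2$ is not covered. Our powers of $\kappa$ are large, so the result is a complexity statement and not yet a practical method. When a data matrix is available, the specialized bounds of [12, 13] are better.

# Appendix

## A The Norm of a Sublevel Set

Fix an epoch and use its rescaled $f$ and $C$. The set $K=\{F\le1\}$ is a convex body, and $\{F\le4\}\subseteq\mathcal S$. Let $\|\cdot\|$ be the norm with unit ball $(K-K)/\beta$. In this norm $K$ has diameter $\beta$. The norm is used only in the analysis.

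**Lemma A.1.** Under the hypotheses of Theorem 4.1 or Theorem 4.2, for all $y\in K$ and $h\in\mathbb R^d$,
$$|\langle\nabla f(y),h\rangle|\le\|h\|,\qquad \kappa\|h\|_{C(y)}^2\le\|h\|^2. \tag{5}$$
If moreover $\|h\|\le1$, then
$$\tfrac12\|h\|_{C(y)}^2-\|h\|^r\le D(y+h,y)\le\kappa\|h\|_{C(y)}^2+\|h\|^r. \tag{6}$$

*Proof under Assumption 2.1.* Let $x\in K$ and $t=1/(4\kappa^2)$. By (1) and (2),
$$D(y\pm t(x-y),y)\le(2\kappa+\kappa^2)t^2D(x,y)\le\tfrac t2D(x,y).$$
Therefore
$$0\le F(y+t(x-y))=(1-t)F(y)+tF(x)-tD(x,y)+D(y+t(x-y),y)\le1-\tfrac t2D(x,y).$$
It follows that $D(y\pm t(x-y),y)\le1$.

Every $v$ with $\|v\|\le\kappa$ has the form $\frac12[t(x-y)-t(x'-y)]$ with $x,x'\in K$. So $D(y\pm v,y)\le1$ by convexity. Since $F(y\pm v)\ge0$, we get $|\langle\nabla f(y),v\rangle|\le2$. Hence $F(y+v)\le4$ and $y+v\in\mathcal S$. Now (1) gives $\|v\|^2_{C(y)}\le2$.

For $h\neq0$ take $v=\kappa h/\|h\|$. As $\kappa\ge2$, these bounds give (5). For $\|h\|\le1$, inequality (2) with $x=y+v$ and $t=\|h\|/\kappa$ is the upper bound in (6). The lower bound follows from (1).

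*Proof under the hypothesis of Theorem 4.2.* Let $q=\|\cdot\|/\beta$, so that $\|h\|_\circ\le R_\circ q(h)$. The epoch divides $f$ by at least $100\varepsilon$. So the rescaled Hessian has Hölder constant $V\le\kappa/100$ in the norm $q$.

For $x\in K$, Taylor's formula at $x_\star$ gives $\|x-x_\star\|^2_{C(x_\star)}\le2+V$. By the triangle inequality and Hölder continuity,
$$\|h\|^2_{C(y)}\le(8+5V)\,q(h)^2\le5\kappa\, q(h)^2\qquad(y\in K).$$
Integrating the Hessian from $x_\star$ to $y$ gives $|\langle\nabla f(y),h\rangle|\le5\kappa\, q(h)$. This proves (5).

For $\|h\|\le1$, Taylor's formula gives $|D(y+h,y)-\frac12\|h\|^2_{C(y)}|\le\|h\|^r$ as long as $y+h\in\mathcal S$. In that case $F(y+h)\le1+1+\frac14+1<4$. By continuity, the segment from $y$ to $y+h$ never leaves $\mathcal S$. This proves (6). ∎

## B Learning the Metric

Throughout this section $F(x)\le\frac1{100}$, and $K'=\{u:f(u)\le f(x)+\frac12\}\subseteq K$. For $\Sigma\succeq0$ and $G\sim\mathcal N(0,\Sigma)$, define
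$$\ell(\Sigma)=(\mathbb E\|G\|^2)^{1/2},\qquad \tau(\Sigma)=\sup_{y\in K}\operatorname{tr}(C(y)\Sigma).$$
By Jensen's inequality, $\ell$ is monotone in the Löwner order. By the triangle inequality, it is subadditive. Since $hh^\top\preceq\|h\|_H^2H^{-1}$, monotonicity gives
$$\|h\|\le\ell(H^{-1})\|h\|_H. \tag{7}$$
Similarly, $g\mapsto\|\Sigma^{1/2}g\|$ is $\ell(\Sigma)$-Lipschitz. The Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$, applied to the square of this function, gives
$$\mathbb E\|G\|^4\le5\ell(\Sigma)^4. \tag{8}$$

### B.1 The walk

**Lemma B.1.** Let $X_0=x$ and $X_{t+1}=X_t+\xi_t$, where $\xi_t\sim\mathcal N(0,S(X_t))$ given the past. Suppose that $\ell(S(u))\le\eta$ and $\operatorname{tr}(C(u)S(u))\le\nu$ for all $u\in K'$. Let $n\ge1$ satisfy
$$n(\kappa\nu+5\eta^{2+a})\le\tfrac1{100}. \tag{9}$$
Let $E_t$ be the event that $X_0,\dots,X_t\in K'$ and $\|\xi_0\|,\dots,\|\xi_{t-1}\|\le1$. Then
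$$\mathbb P(E_n)\ge\tfrac{19}{20},\qquad \tau\Big(\sum_{t<n}\mathbb E[\mathbf 1_{E_t}S(X_t)]\Big)\le2\beta^2 .$$

*Proof.* Let $\tilde\xi_t=\xi_t\mathbf 1_{E_t}\mathbf 1_{\{\|\xi_t\|\le1\}}$ and $Y_t=x+\sum_{s<t}\tilde\xi_s$. The truncation is symmetric, so $Y$ is a martingale. On $E_t$ we have $Y_t=X_t$. By (6) and (8),
$$\mathbb EF(Y_{t+1})\le\mathbb EF(Y_t)+\kappa\nu+5\eta^{2+a}.$$
Thus $\mathbb EF(Y_n)\le\frac2{100}$.

If $E_n$ fails, there are two possibilities. The first is that $\|\xi_t\|>1$ on $E_t$ for some $t<n$. By (8) and (9), this has probability at most $5n\eta^4\le\frac1{100}$. The second is that $Y_n\notin K'$, and then $F(Y_n)>\frac12$. By Markov's inequality, this has probability at most $\frac4{100}$. The first claim follows.

The point $Y_n$ is within distance $1$ of $K$, so $\|Y_n-x\|\le\beta+1$. Fix $y\in K$. Orthogonality of martingale increments and (5) give
$$\sum_{t<n}\mathbb E\|\tilde\xi_t\|^2_{C(y)}=\mathbb E\|Y_n-x\|^2_{C(y)}\le(\beta+1)^2 .$$
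Removing the factors $\mathbf 1_{\{\|\xi_t\|\le1\}}$ adds at most $5n\eta^4\le1$ to the left side. Finally, $(\beta+1)^2+1\le2\beta^2$. ∎

The next lemma shows that the curvature matrices control the norm of a Gaussian vector. Its proof follows the classical argument that smooth norms have type 2.

**Lemma B.2.** For every $\Sigma\succeq0$, we have $\ell(\Sigma)^2\le400\kappa\beta^2\tau(\Sigma)$.

*Proof.* By scaling, it suffices to show that $\tau(\Sigma)\le1/(200\kappa)$ implies $\ell(\Sigma)^2\le2\beta^2$. Apply Lemma B.1 with $S\equiv\Sigma/n$. The left side of (9) is at most $\frac1{200}+5\ell(\Sigma)^{2+a}n^{-a/2}$, so (9) holds for large $n$.

The vector $G=X_n-x$ has law $\mathcal N(0,\Sigma)$, and $\|G\|\le\beta$ on $E_n$. Cauchy–Schwarz and (8) give
$$\ell(\Sigma)^2\le\beta^2+\sqrt{5\ell(\Sigma)^4/20}=\beta^2+\tfrac12\ell(\Sigma)^2. \qquad ∎$$

### B.2 One refinement

Call $H\succ0$ *$\rho$-good* if $\|h\|_H\le\|h\|$ for all $h$, and $\ell(H^{-1})\le\rho$.

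**Lemma B.3.** If $H$ is $\rho$-good and $\rho\ge\rho_\star$, then $\mathrm{Refine}(x,H,\rho)$ is $(\rho/2)$-good with probability at least $1-\delta/N$.

*Proof.* Each $C_i$ is zero or equals $C(y)$ for some $y\in K$. So $\|h\|_{H^+}\le\|h\|$ by (5).

The walk satisfies the hypotheses of Lemma B.1 with $n=T$, $\eta^2=A/T$ and $\nu=\eta^2d/\rho^2$. Indeed, the left side of (9) equals $A\kappa d/\rho^2+5A\eta^a$, and each term is at most $\frac1{200}$. Put
$$\Sigma=\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{E_t}(H+C(X_t))^{-1}\big].$$
Lemma B.1 gives $\tau(\Sigma)\le2\beta^2\rho^2/A$. Lemma B.2 then gives $\ell(\Sigma)\le\rho/10$.

On $E_{t_i}$ we have $C_i=C(X_{t_i})$, and we always have $(H+C_i)^{-1}\preceq H^{-1}$. Hence
$$\mathbb E(H+C_i)^{-1}\preceq\Sigma+\tfrac5{100}H^{-1}.$$
The matrices $Z_i=H^{1/2}(H+C_i)^{-1}H^{1/2}$ are i.i.d. and satisfy $0\preceq Z_i\preceq I$. For such matrices, the matrix Hoeffding inequality [20, Theorem 1.3] states that
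$$\mathbb P\Big(\lambda_{\max}\Big(\frac1m\sum_iZ_i-\mathbb EZ_1\Big)\ge s\Big)\le d\,e^{-ms^2/8}.$$
Take $s=\frac1{100}$. The matrix inverse is operator convex, so with probability at least $1-\delta/N$,
$$\tfrac12(H^+)^{-1}\preceq\frac1m\sum_i(H+C_i)^{-1}\preceq\Sigma+\tfrac6{100}H^{-1}.$$
On this event, $\ell((H^+)^{-1})\le\sqrt2\,(0.1+\sqrt{0.06})\rho<\rho/2$. ∎

## C Descent and Convergence Proof

### C.1 One epoch

**Lemma C.1.** If $H$ is $\rho_\star$-good and $F(x)\le2\gamma$, then $\mathrm{Descend}(x,H)$ returns a point with $F\le\gamma$ after $O(\kappa k\log k)$ calls.

*Proof.* Use coordinates where $H=I$. By (7), $|h|\le\|h\|\le\rho_\star|h|$. Since $\frac32-\frac1r=\frac1{2\theta}$, the choice of $k$ ensures
$$2\rho_\star b\le\gamma k^{-1/r}. \tag{10}$$
The value $f(x)$ never increases. We claim that step 2 always produces $u$ such that $g=\nabla f(u)$ vanishes or satisfies
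$$\langle g,y-u\rangle+\max\Big\{f(u)-f(x),-\frac\gamma{2k}\Big\}+\frac\gamma k\ge b|g|. \tag{11}$$

*Bisection case.* By convexity, $\langle g,u-x\rangle\ge f(u)-f(x)\ge\frac14$. Since $u\in[x,y]$, we get $\langle g,y-u\rangle\ge0$. Also $u\in K$, so $b|g|\le b\rho_\star\le\frac14$ by (5). This proves (11).

To bound the cost, note that $x$ stays in $K$ and each move of $z$ has length $\beta/\sqrt k$. So $|z-x|\le5\beta k$ and $\|y-x\|\le5\beta\rho_\star$. As $f$ is $1$-Lipschitz on $K$, the acceptable points form a subsegment of relative length at least $1/(20\beta\rho_\star)$. Bisection finds one in $O(\log k)$ calls.

*Trust-region case.* Let $Q=\{v:|v-y|\le b\}$ and $\psi(v)=f(v)+\frac\lambda2|v-y|^2$. By (5) and (6), $F(v)\le0.51+3\rho_\star b\le1$ on $Q$. So $Q\subseteq K$.

For $u,v\in Q$ and $h=v-u$, inequality (10) gives
$$\|h\|^r\le(2\rho_\star b)^r\frac{|h|^2}{4b^2}\le\frac\lambda4|h|^2 .$$
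Let $B_u=C(u)+\frac\lambda2I$, and let $D_\psi$ be the analogue of $D$ for $\psi$. Then (6) yields
$$\tfrac12\|h\|_{B_u}^2\le D_\psi(v,u)\le\kappa\|h\|_{C(u)}^2+\tfrac34\lambda|h|^2\le\kappa\|h\|_{B_u}^2. \tag{12}$$

Let $u_\star$ minimize $\psi$ on $Q$, and let $u^+$ be the result of (3). Use the upper bound in (12), and compare $u^+$ with the feasible point $u+(u_\star-u)/(2\kappa)$. With the lower bound in (12), this gives
$$\psi(u^+)-\psi(u)\le\frac1{2\kappa}\Big[\langle\nabla\psi(u),u_\star-u\rangle+\tfrac12\|u_\star-u\|_{B_u}^2\Big]\le-\frac{\psi(u)-\psi(u_\star)}{2\kappa}.$$
The initial gap is at most $F(y)\le1$. So the final point $u$ has gap at most $t^2$, where $t=\gamma/(8k)$.

For $v\in Q$, inequalities (5), (10) and (12) give $D_\psi(u+t(v-u),u)\le t^2(\gamma^2+3\gamma)\le t^2$. Since $\psi(u+t(v-u))\ge\psi(u)-t^2$, we obtain
$$\langle\nabla\psi(u),u-v\rangle\le2t=\frac\gamma{4k}.$$
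Take $v=y-bg/|g|$ and write $w=u-y$. The left side is at least
$$\langle g,w\rangle+b|g|+\lambda(|w|^2-b|w|)\ge\langle g,w\rangle+b|g|-\frac\gamma{4k}.$$
Thus $\langle g,y-u\rangle\ge b|g|-\gamma/(2k)$, which proves (11).

*Counting iterations.* We have the identity
$$\tfrac1k(z-x_\star)=(y-u)+(1-\tfrac1k)(u-x)+\tfrac1k(u-x_\star).$$
Convexity therefore gives
$$\tfrac1k\langle g,z-x_\star\rangle\ge\langle g,y-u\rangle+f(u)-f(x)+\tfrac1kF(x).$$
Suppose that $F(x)>\gamma$ and the iteration moves $z$. By (11), $\langle g,z-x_\star\rangle\ge kb|g|$. So $|z-x_\star|^2$ decreases by at least $k^2b^2=\beta^2/k$. Initially it is at most $\beta^2$, so there are at most $k$ such iterations.

Each move of $x$ lowers $F$ by at least $\gamma/(2k)$. So at most $2k$ such moves start with $F(x)>\gamma$. After $3k+1$ iterations we must have $F(x)\le\gamma$. ∎

### C.2 Proof of Theorems 4.1 and 4.2

Let $K_j$ and $\|\cdot\|_{(j)}$ be the sublevel set and the norm of epoch $j$. By convexity, $x_\star+\frac14(\mathcal S-x_\star)\subseteq K_0\subseteq\mathcal S$. Hence
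$$\beta|h|/R\le\|h\|_{(0)}\le4\chi\beta|h|/R .$$
Since $4\sqrt d\le\rho_\star$, the initial $H$ is $\chi\rho_\star$-good.

Likewise, $x_\star+\frac12(K_j-x_\star)\subseteq K_{j+1}\subseteq K_j$. So $\|h\|_{(j)}\le\|h\|_{(j+1)}\le2\|h\|_{(j)}$. A matrix that is $\rho_\star$-good in one epoch is therefore $2\rho_\star$-good in the next.

There are at most $N$ refinements. By Lemmas B.3 and C.1 and induction, with probability at least $1-\delta$ they all succeed and every epoch halves the bound on the error. The final error is at most $\Delta2^{-J}\le\varepsilon$.

The refinements use $O(NmT)$ calls, where $T=\kappa^{O(1/a)}$. Also $\beta\rho_\star=O(\kappa^{10}\sqrt d)$ and $2\theta<1$, so $k=O(\kappa^{10}d^\theta)$. This gives (4). ∎

## D Lower Bounds

### D.1 The hard functions

Let $p=2\lceil\log_2d\rceil$. For the randomized bound, take $\sigma=12\sqrt{\log d/d}$ and $n=\lfloor\sigma^{-2/3}\rfloor$. For the deterministic bound, take $\sigma=0$ and $n=\lfloor d/2\rfloor$. In both cases $\sigma\le n^{-3/2}$ and $2^p\ge d^2$.

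Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. For orthonormal $v_1,\dots,v_n$, put $u_i(x)=\langle v_i-v_{i+1},x\rangle$ and $w=\sigma|x|$. Define
$$f(x)=\sum_{i<n}G_i(x)+(4w)^p+\frac{|x|^2}{n^2}-\langle v_1,x\rangle,\qquad G_i=u_i^p\,\zeta(u_i/w).$$
Here $G_i(0)=0$, and $G_i=u_i^p$ when $\sigma=0$. Each $G_i$ is homogeneous of degree $p\ge4$ and smooth away from the origin, so $f\in C^3$. Let
$$\|v\|_\circ=\max_i|u_i(v)|+n^{-3/2}|v|.$$

**Lemma D.1.** For large $d$, the function $f$ is convex and quasi-self-concordant in $\|\cdot\|_\circ$, with $M=O(p^3)$.

*Proof.* First let $\sigma>0$ and $x\ne0$. We have $u_i^p-G_i=w^pe(u_i/w)$, where $e(s)=s^p(1-\zeta(s))$ is supported on $[-2,2]$. The partial derivatives of $(u,w)\mapsto w^pe(u/w)$ of order $j\le3$ are $O(p^32^pw^{p-j})$. The $j$th derivative of $w$ in $x$ has norm $O(\sigma^jw^{1-j})$. Also $\sum_i(u_i(h)^2+\sigma^2|h|^2)\le5|h|^2$. For $\mathcal E=\sum_i(u_i^p-G_i)$, the chain rule therefore gives
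$$|\nabla^2\mathcal E[h,h]|\le O(p^32^p)\,w^{p-2}|h|^2,\qquad |\nabla^3\mathcal E[h,h,v]|\le O(p^32^p)\,w^{p-3}|h|^2\|v\|_\circ .$$

The Hessian of $(4w)^p$ is at least $p4^p\sigma^2w^{p-2}I$, and $4^p\sigma^2\ge2^pd$. For large $d$, half of this Hessian absorbs $\nabla^2\mathcal E$. Consequently,
$$\nabla^2f[h,h]\ge\sum_iu_i^{p-2}u_i(h)^2+\big(\sigma^2(4w)^{p-2}+n^{-2}\big)|h|^2,$$
$$|\nabla^3f[h,h,v]|\le O(p^3)\|v\|_\circ\Big[\sum_i|u_i|^{p-3}u_i(h)^2+\sigma^2(4w)^{p-3}|h|^2\Big].$$
These bounds also hold for $x=0$ and for $\sigma=0$. To compare them, use $s^{p-3}\le2s^{p-2}+2^{3-p}$ for $s\ge0$, together with $2^{-p}\le n^{-2}$. ∎

**Lemma D.2.** For large $d$, the choices $x_0=0$ and $\Delta=4n$ are valid, with $R_\circ=O(1)$ and $\chi=O(n^{3/2})$. If $|\langle v_j,x\rangle|\le\sigma|x|$ for some $j\le n/24$, then $F(x)>\Delta/50$.

*Proof.* We always have $|u_i|\le2w+1+G_i$. Write $|x|=sn^{3/2}$, so that $w\le s$. Telescoping gives, for every $j\le n$,
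$$f(x)\ge ns^2-|\langle v_j,x\rangle|-j(2s+1). \tag{13}$$
Some $j$ satisfies $|\langle v_j,x\rangle|\le|x|/\sqrt n=sn$. Hence $f(x)\ge n(s^2-3s-1)\ge-4n$. As $f(0)=0$, the choice $\Delta=4n$ is valid.

On $\mathcal S$ we have $f\le1600n$, so $s\le42$ and $G_i=O(n^{3/2})$. Then $|u_i|\le\max\{2w,G_i^{1/p}\}=O(1)$, which gives $R_\circ=O(1)$. The set $\mathcal S$ contains the ball $|x|\le\frac14$, which gives the bound on $\chi$.

At the point $\frac n4\sum_iv_i$, all $u_i$ vanish and $4w\le1$. Thus $f_\star\le1+\frac n{16}-\frac n4\le-\frac n6$. Under the last hypothesis of the lemma, (13) gives $f(x)\ge ns^2-3js-j\ge-\frac n{12}$. So $F(x)\ge n/12>\Delta/50$. ∎

By Example 6.1, Assumption 2.1 holds with $r=\infty$ and $\kappa=O(\log^3d)$.

It also holds, with $4\kappa$, on $\{F\le1600\Delta\}$, whose diameter is at most $4R_\circ$. So Lemma A.1 applies with $K=\mathcal S$. Let $q$ be the norm with unit ball $\mathcal S-\mathcal S$. Then (5) gives $\|h\|^2_{\nabla^2f(y)}\le\kappa^{O(1)}\Delta\, q(h)^2$ on $\mathcal S$. By Lemma D.1 and $\|v\|_\circ\le R_\circ q(v)$, the Hessian is $\kappa^{O(1)}\Delta$-Lipschitz on $\mathcal S$ in the norm $q$. This verifies the hypothesis of Theorem 4.2.

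### D.2 Proof of Theorem 4.3

The input parameters and $f_\star$ do not depend on the vectors $v_i$. Count the output as a final query. Let the queries be $x^1,\dots,x^Q$, with $Q+1\le n/24$. Let $f_t$ be $f$ with the terms $G_i$, $i>t$, removed. It depends only on $v_1,\dots,v_{t+1}$.

Simulate the method by answering query $t$ with $f_t$. Suppose that
$$|\langle v_j,x^t\rangle|\le\sigma|x^t|/3\qquad\text{for all } t\le Q\text{ and } j>t. \tag{14}$$
Then each removed term has zero value, gradient and Hessian at $x^t$. So the simulated run equals the true run on $f$. By Lemma D.2 with $j=Q+1$, its output has error greater than $\Delta/50$. It remains to arrange (14).

*Randomized methods.* Draw the orthonormal vectors uniformly at random. In the simulation, $x^t$ is determined by the random seed and $v_1,\dots,v_t$. Given these, each $v_j$ with $j>t$ is uniform on the unit sphere of a subspace of dimension $d'\ge d/2$. The spherical cap bound gives
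$$\mathbb P\big(|\langle v_j,x^t\rangle|>\sigma|x^t|/3\big)\le2e^{-d'\sigma^2/18}\le2d^{-4}.$$
So (14) holds with probability at least $1-2d^{-2}$. Averaging yields a fixed instance on which the method fails with at least this probability. Here $n=\Theta((d/\log d)^{1/3})$.

*Deterministic methods.* Fix any unit vector $v_1$. After query $t$, choose $v_{t+1}$ orthogonal to $v_1,\dots,v_t$ and $x^1,\dots,x^t$. At the end, choose the remaining vectors orthogonal to all queries. This is possible because $n+Q\le d$, and it gives (14) with $\sigma=0$. Here $n=\lfloor d/2\rfloor$. ∎

## E Verification of the Examples

**Example 6.1.** Let $h=x-y$ and $\alpha=MR_\circ$. Integrating the third-derivative bound shows that $\|h\|^2_{\nabla^2f(y+sh)}$ is within a factor $e^{\alpha|s|}$ of $\|h\|^2_{\nabla^2f(y)}$. Since
$$\int_0^1(1-s)e^{-\alpha s}\,ds\ge\frac1{2+\alpha},$$
inequality (1) follows. For $|t|\le1/\kappa$,
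$$D(y+th,y)\le\tfrac e2t^2\|h\|^2_{\nabla^2f(y)}\le\kappa t^2\|h\|^2_{C(y)}. \qquad ∎$$

**Example 6.2.** By Lemma 5.1, it suffices to treat $|y|^p$ on $\mathbb R$, with $C(y)=p|y|^{p-2}$. Inequality (1) is the tangent inequality for the convex function $s^{p/2}$ at $s=y^2$. For (2), let $h=x-y$ and start from
$$D(y+th,y)\le\tfrac{p^2}2t^2h^2(|y|+|th|)^{p-2}.$$
If $|th|\le|y|/p$, the right side is at most $\frac{ep}2t^2h^2C(y)$.

Otherwise it is at most $(2p|th|)^p$. In this case $|t|\le1/(8p)$ forces $|y|\le|h|/8$, and therefore
$$D(y+h,y)\ge(7^p-1-8p)\,|h/8|^p\ge|h/2|^p .$$
Thus $D(y+th,y)\le(4p|t|)^pD(y+h,y)$. In both cases (2) holds with $\kappa=8p$ and $r=p$. ∎
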